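\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,dsfont}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\s}{\bm{s}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\un}{\mathrm{un}}
\newcommand{\Am}{A_{\max}}

\begin{document}

\title{Distributed Neural Policy Iteration for Networked Multi-Agent Reinforcement Learning: Global Convergence Without Coverage at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In networked multi-agent reinforcement learning (NMARL), $N$ agents with private rewards cooperate over a time-varying directed network. Dai, Mo, Yu, and Ren gave a global convergence theorem for this problem under two representation hypotheses: both the $Q$-functions and a density ratio involving the optimal policy must be limits of wide two-layer ReLU networks. We remove the second hypothesis and put no coverage, smoothness, or non-degeneracy condition in its place. If all $Q$-functions are representable, the last iterate of a distributed neural policy iteration algorithm is $\varepsilon$-optimal in expectation after $\tilde{\mathcal O}(N^2\varepsilon^{-\kappa})$ transitions, where $\kappa=\max\{4,\ln\Am/\ln(1/\gamma)\}$. Here $\gamma$ is the discount factor and $\Am$ is the largest number of actions of a single agent. The bound is independent of the input dimension and of the numbers of states and joint actions. The number of communication steps is polylogarithmic in $1/\varepsilon$. If the density ratio has a bounded moment of order $4/3$, the same algorithm needs $\tilde{\mathcal O}(N^3\varepsilon^{-4})$ transitions for every $\gamma$, whereas the earlier theorem gives the order $\varepsilon^{-14/3}$. Lower bounds show that both exponents are optimal, even for centralized learners and inputs of logarithmic dimension.
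\end{abstract}

\section{Introduction}
Cooperative multi-agent reinforcement learning asks a team to maximize a common return in an unknown environment. Treating the team as one agent leads to an action space that is exponential in its size. Value decomposition~\cite{VDN} avoids this by writing the $Q$-function as a sum with one term per agent, but it is trained centrally. In the networked formulation (NMARL) of~\cite{Zhang2018} there is no center: rewards are private, and agents communicate only with their neighbors.

Building on the single-agent analysis of~\cite{Wang2020}, Dai, Mo, Yu, and Ren~\cite{Dai} combined a sum of two-layer ReLU networks with a distributed policy gradient method. Their main result~\cite[Theorem~3]{Dai} bounds the optimality gap, averaged over the iterates, by a quantity of order
\begin{equation}\label{eq:old}
K^{-1/2}+|\mathcal B|^{-1/2}+T_c^{-3/8}+m^{(1-2p)/8}.
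\end{equation}
Here $K$ and $T_c$ count actor and critic iterations, $|\mathcal B|$ is the batch size, $m$ is the width, and $1/2<p<1$. Accuracy $\varepsilon$ therefore takes about $\varepsilon^{-14/3}$ samples and as many communication steps. The theorem assumes that the $Q$-function of each iterate is representable by an infinitely wide network. It assumes the same of a function $u_{\bm\theta}$ built from the density ratio between the optimal policy and the iterate. The latter is a strong coverage hypothesis, and we will see in Remark~\ref{rem:old} that it is especially restrictive for teams.

Other neural guarantees rest on hypotheses that play a similar role. The $\varepsilon^{-3}$ bound of~\cite{Zhang2025} holds above an error floor and assumes bounded scores and a non-degenerate Fisher matrix, whose least eigenvalue is then at most the reciprocal of the number of parameters. The localized method of~\cite{Wang2026a} assumes gradient domination, and that of~\cite{Wang2026b} guarantees stationarity. Concentrability is assumed for neural value decomposition in~\cite{Dou} and for dimension-free single-agent learning in~\cite{LongHanE}.

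Coverage can be replaced by deliberate exploration. This is done by optimism under Bellman closedness in~\cite{Yang}. It is done with a simulator that can return to visited states in~\cite{Tkachuk}, whose additive realizability hypothesis is the closest to ours. Both bounds grow with an effective dimension of the kernel, and for ReLU tangent kernels such bounds suffer from the curse of dimensionality~\cite{LongHan}. This leaves the question of what dimension-free rate, if any, follows from representable $Q$-functions alone.

\begin{table}[h]
\centering
\caption{Global guarantees for cooperative learning with neural or kernel critics}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Distributed & Main additional requirement & Samples, up to logarithms\\
\hline\hline
\cite{Dai} & yes & representable density ratio & $\varepsilon^{-14/3}$\\
\cite{Zhang2025} & yes & non-degenerate Fisher matrix & $\varepsilon^{-3}$, above a floor\\
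\cite{Wang2026a} & yes & gradient domination & $\varepsilon^{-6}$, above a floor\\
\cite{Tkachuk} & no & resets to visited states & depends on effective dimension\\
This paper & yes & none & $\varepsilon^{-\kappa}$, optimal\\
This paper & yes & $4/3$-moment of density ratio & $\varepsilon^{-4}$, optimal\\
\hline
\end{tabular}
\end{table}

We answer this question. Table~\ref{tab} places the results, which are as follows.

(1) We give a distributed algorithm that converges globally without any coverage hypothesis. Its last iterate is a stationary policy, and its sample exponent is $\kappa=\max\{4,\ln\Am/\ln(1/\gamma)\}$. The exponent is a maximum of an estimation term and an exploration term because we control the whole tail of the critic error. It involves local actions only because additive $Q$-functions force the relevant part of the dynamics to be additive.

(2) The same algorithm benefits from coverage when coverage is present. A moment of order $4/3$ of a single density ratio gives the exponent $4$ for every discount factor. The regularity, smoothness, and mismatch conditions in~\cite[Assumptions~3--5]{Dai} are not needed for either result.

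(3) We prove that neither exponent can be lowered by any algorithm, even if polynomial dependence on the input dimension is allowed.

Several ingredients have known origins. Random action contrasts come from action-centered bandits~\cite{Greenewald}, and the large symmetric initialization from lazy training~\cite{Chizat}. Our actor combines forward training~\cite{Ross}, changing an action only on clear evidence~\cite{CAPI}, and Lepski's pointwise comparison of estimators~\cite{Lepski}. For error propagation in policy iteration see~\cite{Scherrer}, and for kernel regression under distribution shift see~\cite{Ma}. Skipping states at which the action is irrelevant is an idea of~\cite{Weisz}. The ratio $\ln\Am/\ln(1/\gamma)$ is familiar from open-loop planning~\cite{Bubeck}, and trees with nearly orthogonal features were used for lower bounds in~\cite{Du}.

Sections~\ref{sec:pre} and~\ref{sec:problem} set up the problem, and Section~\ref{sec:alg} describes the algorithm. The critic is analyzed in Section~\ref{sec:critic} and the main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:end} concludes. The lemmas are proved in the Appendix.

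\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Measures on states are row vectors and functions are column vectors. We write $\nu(\varphi)=\sum_{\s}\nu(\s)\varphi(\s)$, and $\ind\{\cdot\}$ is an indicator. Inequalities between functions hold pointwise. The symbol $\tilde{\mathcal O}$ treats $\gamma$, $\Am$, and the norm bound $B$ below as constants, and it hides powers of $\ln(N/\varepsilon)$.

\subsection{Network}
The agents $\mathcal N=\{1,\dots,N\}$ communicate at time $t$ along the edges of a directed graph $\mathcal G_t$. Its weight matrix $A(t)=[a_{ij}(t)]$ is nonnegative, with $a_{ij}(t)>0$ exactly when $i$ hears $j$. As usual, every agent hears itself. The sequence is \emph{uniformly strongly connected} with period $D$ if the union of the graphs over each window $\{kD,\dots,(k+1)D-1\}$ is strongly connected.

\section{NMARL problem}\label{sec:problem}
\subsection{Description of the problem}
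We use the model of~\cite{Dai}. The state space $\mathcal S$ is finite, and its size enters none of our bounds. Agent $i$ has a finite action set $\mathcal A_i$. Put $\mathcal A=\prod_i\mathcal A_i$ and $\Am=\max_i|\mathcal A_i|\ge2$. The transition kernel is $\mathcal P$, the initial distribution is $\zeta$, and $0<\gamma<1$. Agent $i$ alone observes its reward $r_i(\s,\ba)$, and $\bar r=\frac1N\sum_ir_i$. Data are collected only by running episodes from $\zeta$.

A \emph{joint policy} is a stationary product rule $\bpi(\ba|\s)=\prod_i\pi_i(a_i|\s)$. A \emph{strategy} is any rule for choosing actions, possibly depending on the history. Define
\[
V^{\bpi}(\s)=(1-\gamma)\E_{\bpi}\Big[\sum_{t\ge0}\gamma^t\bar r(\s_t,\ba_t)\,\Big|\,\s_0=\s\Big],\qquad
Q^{\bpi}=(1-\gamma)\bar r+\gamma\mathcal PV^{\bpi},\qquad J(\bpi)=\zeta(V^{\bpi}).
\]
Let $\bpi^*$ be an optimal joint policy. It is also optimal among all strategies, since deterministic policies are products. The visitation measure of a strategy is
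\[
\nu_{\bpi}(\s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\bpi}(\s_t=\s),\qquad \s_0\sim\zeta.
\]
The state transition matrix of a joint policy is $P_{\bpi}$. The label ``$\un$'' refers to the policy under which all agents act uniformly at random.

\subsection{Policy iteration in the NMARL problem}
The following standard estimate takes the place of the policy gradient theorem.
\begin{lemma}\label{lem:pi}
Suppose $|\bar r|\le1$, and let $\bpi_0,\dots,\bpi_K$ be deterministic joint policies. Put
\[
E_k(\s)=\max_{\ba}Q^{\bpi_k}(\s,\ba)-Q^{\bpi_k}(\s,\bpi_{k+1}(\s)),\qquad R_k=(I-\gamma P_{\bpi_k})^{-1}.
\]
Then every joint policy $\bpi$ satisfies
\begin{equation}\label{eq:pi}
J(\bpi)-J(\bpi_K)\le2\gamma^K+\sum_{k=0}^{K-1}\zeta(\gamma P_{\bpi})^{K-1-k}R_{k+1}E_k.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:pi}.

\subsection{Representable $Q$-functions}
Agent $i$ has features $\phi_i(\s,a_i)\in\mathbb R^d$ of unit Euclidean norm. For $w\sim N(0,I_d)$, consider the functions
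\begin{equation}\label{eq:class}
q(x)=\E_w\big[\ind\{w^\top x>0\}\,x^\top\iota(w)\big].
\end{equation}
The class $\mathcal F_{B,\infty}$ of~\cite{Dai}, whose offset $f_0$ vanishes for $p>1/2$, is defined by $\sup_w\|\iota(w)\|_\infty\le B/\sqrt d$. We use the larger class $\mathcal H_B$ defined by $\E\|\iota(w)\|_2^2\le B^2$. Its members satisfy $|q|\le B$ on the unit sphere. Throughout, $B\ge1$.

\begin{definition}\label{def:real}
A joint policy $\bpi$ is \emph{$B$-realizable} if there are $q_1,\dots,q_N\in\mathcal H_B$ and an arbitrary function $v$ such that
\begin{equation}\label{eq:real}
Q^{\bpi}(\s,\ba)=v(\s)+\frac1N\sum_{i=1}^Nq_i\big(\phi_i(\s,a_i)\big).
\end{equation}
A function of $\ba$ is \emph{additive} if it is a sum of functions of single local actions. The problem is \emph{additive} if $Q^{\bpi}(\s,\cdot)$ is additive for every joint policy $\bpi$ and every state $\s$.
\end{definition}

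The critic of~\cite{Dai} is a sum of $N$ blocks, with block $i$ reading $\phi_i(\s,a_i)$. We accordingly read the condition ``$Q^{\bpi}\in\mathcal F_{B,\infty}$'' there as~\eqref{eq:real} with $v=0$ and $q_i\in\mathcal F_{B,\infty}$. Omitting the factor $1/N$ would only rescale $B$.

\begin{remark}\label{rem:old}
With softmax logits $f_i$, the second hypothesis of~\cite{Dai} concerns
\[
u_{\bm\theta}(\s,\ba)=\frac{\nu_{\bpi^*}(\s)}{\nu_{\bpi_{\bm\theta}}(\s)}\Big(\prod_i\frac{\pi_i^*(a_i|\s)}{\pi_{\theta_i}(a_i|\s)}-1\Big)+\sum_if_i(\s,a_i).
\]
To be represented by the critic architecture, this function must be additive. A nonzero product with two nonconstant factors has a nonzero mixed second difference, so it is not additive. The hypothesis thus requires all agents but one to agree already with $\pi_i^*$ at each state that $\bpi^*$ visits.

It also cannot be dropped while keeping the actor of~\cite{Dai}. Since $p>1/2$, the initial logits tend to zero as $m\to\infty$, and the projection lets them move by at most $Bm^{1/2-p}$. All iterates therefore tend to the uniform policy. For this reason we change the algorithm.
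\end{remark}

\section{Distributed neural policy iteration algorithm}\label{sec:alg}
\begin{assumption}\label{as:net}
The graphs $\mathcal G_t$ are uniformly strongly connected with period $D$. Each $A(t)$ is doubly stochastic, and its positive entries are at least $\alpha>0$.
\end{assumption}

The only free parameter is an integer batch size $T\ge\max\{3,N^2\}$. Set
\begin{equation}\label{eq:par}
K=H=\Big\lceil\frac{2\ln T}{1-\gamma}\Big\rceil,\quad L=\lceil\log_2T\rceil,\quad m=T,\quad\Lambda=4T^5,\quad
T_c=D\Big(1+\Big\lceil\frac{2N^2}{\alpha}\ln(NT^2)\Big\rceil\Big).
\end{equation}
Then $\gamma^H\le T^{-2}$ and $H\ge\max\{3,\ln T,1/(1-\gamma)\}$. Each policy iteration consists of rounds $j=1,\dots,LH$, with tolerances, step sizes, and thresholds
\begin{equation}\label{eq:sched}
h_j=2^{\lceil j/H\rceil-L},\qquad\eta_j=\frac{h_j^2}{64\ln T},\qquad g_j=4(h_1+\dots+h_j),\qquad g_0=0.
\end{equation}
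The tolerance starts near $1/T$ and doubles every $H$ rounds until it equals $1$.

\subsection{Expression for the local networks}
Fix a default action $o_i\in\mathcal A_i$. Agent $i$ uses the network and the action contrast
\begin{gather*}
f(x;W)=\frac1{\sqrt{2m}}\sum_{r=1}^m\big[\mathrm{ReLU}(W_r^\top x)-\mathrm{ReLU}(W_{m+r}^\top x)\big],\\
F_i(\s,b;W)=\tfrac12\big[f(\phi_i(\s,b);W)-f(\phi_i(\s,o_i);W)\big].
\end{gather*}
In every round it draws fresh independent vectors $w_r\sim N(0,I_d)$ and starts from $W_r(0)=W_{m+r}(0)=\Lambda w_r$. In particular, $f(\cdot\,;W(0))=0$.

\subsection{The algorithm}
Iteration $k$ keeps $\bpi_k$ fixed and builds deterministic candidate policies $\bmu^0,\dots,\bmu^{LH}$, starting from $\mu_i^0\equiv o_i$. Round $j$ has three steps.

\textbf{Sampling step}: The agents run $T$ independent episodes. For each one, they draw independent uniform times $t_1,t_2\in\{0,\dots,H-1\}$ from a common seed; no other randomness is shared. Starting from $\zeta$, they act uniformly for $t_1$ steps and follow $\bmu^{j-1}$ for $t_2$ steps. The state $\s$ so reached has law
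\begin{equation}\label{eq:rho}
\rho_j=\frac1H\sum_{t<H}\rho P_{\bmu^{j-1}}^t,\qquad\text{where}\quad\rho=\frac1H\sum_{t<H}\zeta P_{\un}^t.
\end{equation}
At $\s$, each agent independently draws a uniform action $b_i\in\mathcal A_i$ and a uniform sign $\sigma_i$. It plays $b_i$ if $\sigma_i=1$ and $o_i$ otherwise. The team then follows $\bpi_k$ for $H-1$ steps. Counting time from $\s$, agent $i$ records its local return $(1-\gamma)\sum_{t<H}\gamma^tr_i(\s_t,\ba_t)$.

\textbf{Distributed critic step}: Each agent forms the vector $Y_i\in\mathbb R^T$ of its local returns. For $T_c$ consecutive times $t$, the agents update $Y_i\leftarrow\sum_la_{il}(t)Y_l$. Call the result $\widehat Y_i$. Indexing the episodes by $n=0,\dots,T-1$, agent $i$ makes one pass of stochastic gradient descent:
\begin{equation}\label{eq:sgd}
W(n+1)=W(n)+\eta_j\big[\sigma_{i,n}\widehat Y_{i,n}-F_i(\s_n,b_{i,n};W(n))\big]\nabla_WF_i(\s_n,b_{i,n};W(n)).
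\end{equation}
Its estimate is $\widehat\Delta_{i,j}=F_i(\cdot,\cdot\,;\frac1T\sum_{n<T}W(n))$.

\textbf{Decentralized actor step}: With a fixed rule for ties, agent $i$ sets
\begin{equation}\label{eq:actor}
\mu_i^j(\s)=\begin{cases}
\mu_i^{j-1}(\s),&\text{if }\max_b\widehat\Delta_{i,j}(\s,b)-\widehat\Delta_{i,j}(\s,\mu_i^{j-1}(\s))\le g_{j-1}+2h_j,\\
\arg\max_b\widehat\Delta_{i,j}(\s,b),&\text{otherwise}.
\end{cases}
\end{equation}

\begin{algorithm}[h]
\caption{Distributed neural policy iteration}\label{alg}
\textbf{Input:} the batch size $T$ and the parameters~\eqref{eq:par}--\eqref{eq:sched}\;
Let $\bpi_0$ play the default actions\;
\For{$k=0$ \KwTo $K-1$}{
Let $\bmu^0$ play the default actions\;
\For{$j=1$ \KwTo $LH$}{
Collect $T$ episodes using $\bmu^{j-1}$ and $\bpi_k$\;
Average the returns over the network for $T_c$ steps\;
Each agent trains a network by~\eqref{eq:sgd} and defines $\mu_i^j$ by~\eqref{eq:actor}\;}
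$\bpi_{k+1}\leftarrow\bmu^{LH}$\;}
\textbf{Output:} $\bpi_K$
\end{algorithm}

A local policy is stored as a list of at most $LH$ networks and is evaluated at a state by running~\eqref{eq:actor} through the list. Agent $i$ needs only its own features, actions, and rewards, together with the messages. Neither $B$ nor a coverage coefficient is an input.

\section{Convergence of the distributed critic step}\label{sec:critic}
\subsection{Preliminary results}
\begin{assumption}\label{as:rew}
The rewards satisfy $|r_i|\le1$. A general bound reduces to this one by scaling.
\end{assumption}
\begin{assumption}\label{as:real}
Almost surely, the iterates $\bpi_0,\dots,\bpi_{K-1}$ are $B$-realizable.
\end{assumption}

We use the following result of~\cite{Nedic}. Under Assumption~\ref{as:net}, the iteration $y(t+1)=A(t)y(t)$ preserves the mean $\bar y$. The quantity $\sum_i(y_i(t)-\bar y)^2$ is nonincreasing, and over each window $\{kD,\dots,(k+1)D-1\}$ it is multiplied by at most $1-\alpha/(2N^2)$.

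For the returns of one episode this quantity is initially at most $N$. Any $T_c$ consecutive times contain at least $T_c/D-1$ full windows, so it ends below $T^{-2}$. Let $\overline Y_n\in[-1,1]$ be the team return that episode $n$ would have produced if $\bpi_k$ had been followed forever. Then
\begin{equation}\label{eq:cons}
|\widehat Y_{i,n}|\le1,\qquad|\widehat Y_{i,n}-\overline Y_n|\le1/T+\gamma^H\le2/T.
\end{equation}

The next lemma is deterministic. Its second part is a classical type of loss bound for gradient descent~\cite{Cesa}.
\begin{lemma}\label{lem:sgd}
Let $z,z_0,\dots,z_{T-1}$ be vectors of norm at most $1$, and let $0<\eta\le1/2$. For $y\in\mathbb R^T$ define
\[
U_0(y)=0,\qquad U_{n+1}(y)=U_n(y)+\eta\big(y_n-z_n^\top U_n(y)\big)z_n,\qquad\overline U(y)=\frac1T\sum_{n<T}U_n(y).
\]
(i) There is a vector $c$, independent of $y$, with $z^\top\overline U(y)=c^\top y$ and $\|c\|_2^2\le\eta$.

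\noindent(ii) For every vector $U^*$,
\[
\sum_{n<T}(z_n^\top U_n(y)-y_n)^2\le\frac2\eta\|U^*\|_2^2+2\sum_{n<T}(z_n^\top U^*-y_n)^2.
\]
\end{lemma}
The proof is in Appendix~\ref{app:sgd}.

\subsection{Tail bound for the critic}
Fix $k$, and let $q_i$ represent $Q^{\bpi_k}$ as in~\eqref{eq:real}. The target of agent $i$ is
\[
\Delta_i(\s,b)=\frac{q_i(\phi_i(\s,b))-q_i(\phi_i(\s,o_i))}{2N}
=\frac12\big[Q^{\bpi_k}(\s,(b,\ba_{-i}))-Q^{\bpi_k}(\s,(o_i,\ba_{-i}))\big].
\]
The set of states at which round $j$ is inaccurate is
\[
\mathcal U_{i,j}=\Big\{\s:\max_b|\widehat\Delta_{i,j}(\s,b)-\Delta_i(\s,b)|>h_j\Big\}.
\]

\begin{theorem}\label{thm:critic}
Under Assumptions~\ref{as:net}--\ref{as:real}, for all $k$, $j$, and $i$,
\[
\E\big[\rho_j(\mathcal U_{i,j})\big]\le\delta_j:=\frac{771\,\Am B^2\ln T}{N^2Th_j^4}.
\]
\end{theorem}
\begin{IEEEproof}
Condition on everything before the round, and write $h=h_j$ and $\eta=\eta_j$. Draw an independent test pair $(\s,b)$ with $\s\sim\rho_j$ and $b$ uniform on $\mathcal A_i$. It has the same law as each training pair.

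\emph{Linearization.} Let $\psi(x)=\nabla_Wf(x;W(0))$. Its blocks $r$ and $m+r$ are $\pm\ind\{w_r^\top x>0\}x/\sqrt{2m}$, so $\|\psi(x)\|_2\le1$. Put
\[
z=\tfrac12\big[\psi(\phi_i(\s,b))-\psi(\phi_i(\s,o_i))\big],
\]
and define $z_n$ in the same way from the $n$th training pair. Let $\hat y_n=\sigma_{i,n}\widehat Y_{i,n}$. Since $\|I-\eta z_nz_n^\top\|_2\le1$ and $|\hat y_n|\le1$, we have $\|U_n(\hat y)\|_2\le T$.

The training and test pairs involve at most $2(T+1)$ feature vectors $x$, all independent of the $w_r$. Each $w_r^\top x$ is standard normal. Hence, outside an event of probability at most $2(T+1)mT/\Lambda\le T^{-2}$, we have $|\Lambda w_r^\top x|>T$ for all these $x$ and all $r$. In that case no displacement of norm at most $T$ changes an activation at these inputs. Induction on $n$ then gives
\begin{equation}\label{eq:lin}
W(n)=W(0)+U_n(\hat y),\qquad\widehat\Delta_{i,j}(\s,b)=z^\top\overline U(\hat y).
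\end{equation}
We analyze $z^\top\overline U(\hat y)$ without conditioning on this event. Write $\hat y=y^\circ+\xi+\xi'$, where
\[
y_n^\circ=\Delta_i(\s_n,b_{i,n}),\qquad\xi_n=\sigma_{i,n}\overline Y_n-y_n^\circ.
\]
By Lemma~\ref{lem:sgd}(i), $z^\top\overline U(\hat y)=z^\top\overline U(y^\circ)+c^\top\xi+c^\top\xi'$.

\emph{Noise.} By~\eqref{eq:cons}, $|c^\top\xi'|\le2\sqrt{\eta/T}\le h/4$. Next, the actions of the other agents at $\s_n$ are independent of $(b_{i,n},\sigma_{i,n})$, so
\[
\E[\sigma_{i,n}\overline Y_n\mid\s_n,b_{i,n}]=y_n^\circ.
\]
Condition on the $w_r$ and on all training and test pairs. Then $c$ is fixed, and the $\xi_n$ are independent, centered, and confined to intervals of length $2$. Hoeffding's inequality gives
\[
\mathbb P(|c^\top\xi|>h/4)\le2e^{-h^2/(32\eta)}=2T^{-2}.
\]

\emph{Bias.} Let $\iota$ represent $q_i$ in~\eqref{eq:class}, and let $U^*$ have blocks $\pm\iota(w_r)/(N\sqrt{2m})$. Then $\E\|U^*\|_2^2\le B^2/N^2$. For fixed $x$, the number $\psi(x)^\top U^*$ is an average of $m$ independent variables with mean $q_i(x)/N$ and second moment at most $B^2/N^2$. Therefore $\E(z_n^\top U^*-y_n^\circ)^2\le B^2/(N^2m)$.

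Both the test pair and the $n$th training pair are independent of $(U_n(y^\circ),w_1,\dots,w_m)$. Jensen's inequality and Lemma~\ref{lem:sgd}(ii) thus give
\[
\E\big(z^\top\overline U(y^\circ)-\Delta_i(\s,b)\big)^2
\le\frac1T\sum_{n<T}\E\big(z_n^\top U_n(y^\circ)-y_n^\circ\big)^2
\le\frac{B^2}{N^2}\Big(\frac2{\eta T}+\frac2m\Big)\le\frac{3B^2}{N^2\eta T}.
\]
By Markov's inequality, this error exceeds $h/2$ in absolute value with probability at most $768B^2\ln T/(N^2Th^4)$.

Add the three failure probabilities and use $T\ge N^2$. The error at the test pair exceeds $h$ with probability at most $771B^2\ln T/(N^2Th^4)$. A union bound over $b$ multiplies this by at most $\Am$.
\end{IEEEproof}

A mean-square bound would give a tail of order $h^{-2}T^{-1/2}$. Theorem~\ref{thm:critic} gives the square of this, but each tolerance $h$ needs its own step size. The actor has to merge these estimates into one policy.

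\section{Global convergence of the distributed neural policy iteration algorithm}\label{sec:main}
Define
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{2^{26}\Am B^2N^2H^6\ln T}{T},
\end{equation}
and note that $\Gamma\ge1/T$.

\subsection{Accuracy of the decentralized actor step}
In iteration $k$, the local gap of an action is $e_i(\s,a_i)=\max_b\Delta_i(\s,b)-\Delta_i(\s,a_i)$. From~\eqref{eq:real}, $|Q^{\bpi_k}|\le1$, and $|q_i|\le B$, we obtain
\begin{equation}\label{eq:gap}
0\le e_i\le\min\{1,B/N\},\qquad E_k(\s)=2\sum_ie_i(\s,\pi_{k+1,i}(\s))\le2.
\end{equation}
For $\lambda>0$ let
\[
G_{k,i}(\lambda)=\{\s:Ne_i(\s,\pi_{k+1,i}(\s))>\lambda\}.
\]
Let $\varphi_{k,\lambda}(\s)$ be the probability that the chain of $\bpi_{k+1}$, started at $\s$, lies in $\bigcup_iG_{k,i}(\lambda)$ at one of the times $0,\dots,H-1$.

\begin{theorem}\label{thm:actor}
Under Assumptions~\ref{as:net}--\ref{as:real}, for all $k$, $i$, and $\lambda>0$,
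\[
\E\big[\rho(G_{k,i}(\lambda))\big]\le\Gamma\lambda^{-4},\qquad\E\big[\rho(\varphi_{k,\lambda})\big]\le N\Gamma\lambda^{-4}.
\]
\end{theorem}
\begin{IEEEproof}
If $\lambda\ge16NH$, the sets are empty. If $\lambda<16NH2^{-L}$, then $\Gamma\lambda^{-4}\ge T^3/N^2\ge1$. In the remaining case choose $\ell\in\{1,\dots,L\}$ with $8NH2^{\ell-L}\le\lambda<16NH2^{\ell-L}$. Summing geometric series gives
\begin{equation}\label{eq:sum}
g_{\ell H}\le8H2^{\ell-L}\le\frac\lambda N,\qquad
H\sum_{j>(\ell-1)H}\delta_j\le\frac{16}{15}H^2\delta_{\ell H}\le\Gamma\lambda^{-4}.
\end{equation}

At a state $\s\notin\mathcal U_{i,j}$, estimated and true gaps differ by at most $2h_j$. Rule~\eqref{eq:actor} therefore has two properties there.
\begin{itemize}
\item[(a)] The new action satisfies $e_i(\s,\mu_i^j(\s))\le g_j$. Indeed, a retained action has gap at most $g_{j-1}+4h_j$, and an estimated maximizer has gap at most $2h_j$.
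\item[(b)] If $e_i(\s,\mu_i^{j-1}(\s))\le g_{j-1}$, then $\mu_i^j(\s)=\mu_i^{j-1}(\s)$.
\end{itemize}
Suppose $\s\notin\bigcup_{j\ge\ell H}\mathcal U_{i,j}$. By (a), the action at $\s$ has gap at most $g_{\ell H}$ after round $\ell H$. By (b), it never changes afterwards. Hence $G_{k,i}(\lambda)\subseteq\bigcup_{j\ge\ell H}\mathcal U_{i,j}$. Since $\rho\le H\rho_j$, the first bound follows from Theorem~\ref{thm:critic} and~\eqref{eq:sum}.

For the second bound, fix the outcome of the algorithm. Let $p_j(g,t)$ be the probability that, starting from $\rho$ and following $\bmu^j$, all local gaps in the first $t$ steps are at most $g$. In particular, $p_j(g,0)=1$. By~\eqref{eq:rho}, the first $H$ states of the chain of $\bmu^{j-1}$ avoid $\bigcup_i\mathcal U_{i,j}$ except with probability at most
\[
\beta_j=H\sum_i\rho_j(\mathcal U_{i,j}).
\]
Couple the chains of $\bmu^{j-1}$ and $\bmu^j$ so that they coincide until they choose different actions. Suppose that the former avoids these sets in its first $H$ states and has gaps at most $g\le g_{j-1}$ in its first $t\le H$ steps. By (b), the two chains take the same first $t$ actions and reach the same state $\s_t$. If $t<H$, property (a) applies at $\s_t$. Consequently,
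\begin{align}
p_j(g_j,t+1)&\ge p_{j-1}(g_{j-1},t)-\beta_j&&(t<H),\label{eq:extend}\\
p_j(g,H)&\ge p_{j-1}(g,H)-\beta_j&&(g\le g_{j-1}).\label{eq:keep}
\end{align}
Apply~\eqref{eq:extend} in the rounds $j=(\ell-1)H+t+1$ for $t=0,\dots,H-1$. Then apply~\eqref{eq:keep} with $g=g_{\ell H}$ in all later rounds. This yields
\[
\rho(\varphi_{k,\lambda})\le1-p_{LH}(g_{\ell H},H)\le\sum_{j>(\ell-1)H}\beta_j.
\]
Taking expectations and using Theorem~\ref{thm:critic} and~\eqref{eq:sum} finishes the proof.
\end{IEEEproof}

\subsection{Global convergence of Algorithm~\ref{alg}}
It remains to pass from $\rho$, which is generated by random play, to the states visited by good policies. Put
\begin{equation}\label{eq:kappa}
\bar A=\begin{cases}\Am,&\text{if the problem is additive},\\|\mathcal A|,&\text{otherwise},\end{cases}
\qquad\kappa=\max\Big\{4,\frac{\ln\bar A}{\ln(1/\gamma)}\Big\}.
\end{equation}
Let $\mathcal S_+$ be the set of states $\s$ at which $Q^{\bpi}(\s,\cdot)$ is nonconstant for at least one joint policy $\bpi$.

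\begin{lemma}\label{lem:reach}
For every strategy $\bpi$ and every $G\subseteq\mathcal S_+$,
\[
\nu_{\bpi}(G)\le H\big(H\rho(G)+1/T\big)^{1/\kappa}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:reach}. Random play selects a given joint action with probability only $1/|\mathcal A|$, and the kernel $\mathcal P$ need not be additive. The point is that, in an additive problem, the discounted kernel between successive visits to $\mathcal S_+$ is additive.

Coverage, when available, will be measured by
\begin{equation}\label{eq:C}
C(\bpi)=\bigg(\sum_{\s:\,\nu_{\un}(\s)>0}\nu_{\un}(\s)\Big(\frac{\nu_{\bpi}(\s)}{\nu_{\un}(\s)}\Big)^{4/3}\bigg)^3.
\end{equation}
Every reachable state has positive $\nu_{\un}$-mass. By Jensen's inequality, $1\le C(\bpi)\le\sum\nu_{\bpi}^2/\nu_{\un}\le\max\nu_{\bpi}/\nu_{\un}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:net}--\ref{as:real}, the output of Algorithm~\ref{alg} satisfies
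\begin{equation}\label{eq:main1}
\E[J(\bpi^*)-J(\bpi_K)]\le10BH^5\,\Gamma^{1/\kappa}.
\end{equation}
Moreover, for every joint policy $\bpi$,
\begin{equation}\label{eq:main2}
\E[J(\bpi)-J(\bpi_K)]\le10H^5\big(C(\bpi)N\Gamma\big)^{1/4}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $X_k$ be the $k$th summand in~\eqref{eq:pi}. There are $H$ summands, and $2\gamma^K\le2T^{-2}$. It therefore suffices to bound $\E X_k$ by $8BH^4\Gamma^{1/\kappa}$ and by $8H^4(C(\bpi)N\Gamma)^{1/4}$.

\emph{Proof of~\eqref{eq:main1}.} Let $\tilde\bpi$ be the strategy that follows $\bpi$ for $K-1-k$ steps and $\bpi_{k+1}$ afterwards. Since $E_k\ge0$, relation~\eqref{eq:gap} gives
\[
X_k\le\frac{\nu_{\tilde\bpi}(E_k)}{1-\gamma}\le\frac{2H}N\sum_i\int_0^B\nu_{\tilde\bpi}\big(G_{k,i}(\lambda)\big)\,d\lambda.
\]
Each $G_{k,i}(\lambda)$ is contained in $\mathcal S_+$. Lemma~\ref{lem:reach} holds for all strategies and sets, so it applies to each outcome of the algorithm. Together with Jensen's inequality and Theorem~\ref{thm:actor}, it gives
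\[
\E\,\nu_{\tilde\bpi}\big(G_{k,i}(\lambda)\big)\le H\big(H\Gamma\lambda^{-4}+1/T\big)^{1/\kappa}\le H^2\Gamma^{1/\kappa}\big(\lambda^{-4/\kappa}+1\big).
\]
For $\lambda\le1/T$ we use the trivial bound $1$ instead. Since $\kappa\ge4$, the expectation of each integral is at most
\[
1/T+H^2\Gamma^{1/\kappa}(\ln T+2B)\le4BH^3\Gamma^{1/\kappa}.
\]
Thus $\E X_k\le8BH^4\Gamma^{1/\kappa}$.

\emph{Proof of~\eqref{eq:main2}.} If $E_k(\s)>2\lambda$, then $\s\in\bigcup_iG_{k,i}(\lambda)$. Bound the first $H$ terms of the series $R_{k+1}E_k$ by the largest value of $E_k$ along the first $H$ states. This gives
\[
R_{k+1}E_k\le2H\Big(\int_0^1\varphi_{k,\lambda}\,d\lambda+T^{-2}\Big).
\]
Also $\zeta(\gamma P_{\bpi})^t\le H\nu_{\bpi}$ for every $t$, so
\begin{equation}\label{eq:X}
X_k\le2H^2\Big(\int_0^1\nu_{\bpi}(\varphi_{k,\lambda})\,d\lambda+T^{-2}\Big).
\end{equation}
For any $0\le\varphi\le1$, H\"older's inequality and the definition of $\rho$ give
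\[
\nu_{\bpi}(\varphi)^4\le C(\bpi)\,\nu_{\un}(\varphi)\le C(\bpi)\big(H\rho(\varphi)+1/T\big).
\]
Write $Z=(C(\bpi)N\Gamma)^{1/4}\ge1/T$. By Jensen's inequality and Theorem~\ref{thm:actor}, $\E\,\nu_{\bpi}(\varphi_{k,\lambda})\le HZ(1/\lambda+1)$. The expected integral in~\eqref{eq:X} is therefore at most $1/T+HZ(\ln T+1)\le3H^2Z$. Hence $\E X_k\le8H^4Z$.
\end{IEEEproof}

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{as:net} and~\ref{as:rew} hold and that every joint policy is $B$-realizable. For a suitable $T$, Algorithm~\ref{alg} attains $\E[J(\bpi^*)-J(\bpi_K)]\le\varepsilon$ with
\[
\tilde{\mathcal O}\Big(\min\Big\{N^2\varepsilon^{-\max\{4,\,\ln\Am/\ln(1/\gamma)\}},\ C(\bpi^*)N^3\varepsilon^{-4}\Big\}\Big)
\]
transitions and $\tilde{\mathcal O}(N^2D/\alpha)$ communication steps.
\end{corollary}
\begin{IEEEproof}
The problem is additive, so $\bar A=\Am$. The algorithm has $H^2L$ rounds, each with at most $3HT$ transitions and $T_c$ communication steps. Solve~\eqref{eq:main1} or~\eqref{eq:main2} for $T$.
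\end{IEEEproof}

Each message consists of $T$ numbers, and training and acting cost each agent $\tilde{\mathcal O}(dT^2)$ arithmetic operations. In the second bound, the hidden dependence on $\Am$, $B$, and $1/(1-\gamma)$ is polynomial.

\begin{remark}
Assumptions~\ref{as:net} and~\ref{as:rew} are the first two assumptions of~\cite{Dai}. Assumption~\ref{as:real} is their hypothesis on $Q$-functions, with a larger class and imposed on our iterates rather than theirs. Theorem~\ref{thm:main} uses nothing else.

To compare with their hypothesis on $u_{\bm\theta}$, take the uniform policy with zero logits and a deterministic $\bpi^*$. Then $u_{\bm\theta}(\s,\ba)=-\nu_{\bpi^*}(\s)/\nu_{\un}(\s)$ for $\ba\ne\bpi^*(\s)$, so $C(\bpi^*)\le\|u_{\bm\theta}\|_\infty$. Mere boundedness of $u_{\bm\theta}$ at this one policy thus gives sample size and width of order $\varepsilon^{-4}$, up to logarithms. The corresponding orders from~\eqref{eq:old} are $\varepsilon^{-14/3}$ and $\varepsilon^{-8/(2p-1)}$.
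\end{remark}

\section{Lower bounds}\label{sec:lower}
A \emph{centralized learner} knows the features and $\zeta$, and it observes all states, actions, and rewards. It runs $n$ episodes of arbitrary length from $\zeta$, choosing actions adaptively, and then outputs a policy. To build hard problems with small input dimension, we need exact interpolation.

\begin{lemma}\label{lem:interp}
For $M\ge2$ and $d=\lceil17\ln M\rceil$, there are unit vectors $x_1,\dots,x_M\in\mathbb R^d$ with the following property. For every $y\in\mathbb R^M$ there is $q\in\mathcal F_{B_1,\infty}\cap\mathcal H_{B_2}$ with $q(x_l)=y_l$ for all $l$, where
\[
B_1=24\sqrt{\ln M}\,\|y\|_1,\qquad B_2=24\sqrt{\ln M}\,\|y\|_2.
\]
\end{lemma}
The proof is in Appendix~\ref{app:interp}.

\begin{theorem}\label{thm:lower}
Fix $\gamma$ and $\Am\ge2$. There are $c,\varepsilon_0>0$, depending only on these, such that for all $N\ge1$ and $\varepsilon<\varepsilon_0$ there are two families of problems as follows. In both, $|r_i|\le1$, $|\mathcal A_i|=\Am$, $d\le c^{-1}\ln(1/\varepsilon)$, and every joint policy is $1$-realizable.

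(i) A centralized learner whose expected optimality gap is at most $\varepsilon$ throughout the first family needs
\[
n\ge c\big(\varepsilon\sqrt{\ln(1/\varepsilon)}\big)^{-\ln\Am/\ln(1/\gamma)}.
\]

(ii) In the second family $C(\bpi^*)\le3$, and the same guarantee needs $n\ge cN^2\varepsilon^{-4}/\ln(1/\varepsilon)$.
\end{theorem}
\begin{IEEEproof}
Let $\mathcal A_i=\{1,\dots,\Am\}$, and give all agents the same reward.

(i) The states form a complete $\Am$-ary tree of depth $t$. Episodes start at the root, and the leaves are absorbing. At an internal node, an agent $I$ is drawn uniformly and the state moves to child number $a_I$. Put $M=3\Am^t$. One unknown leaf $\s^\dagger$ pays $r^\dagger=(1-\gamma)/(24\sqrt{\ln M})$ at each step, and all other rewards are zero. The optimal value is $J_t=r^\dagger\gamma^t$.

Assign distinct points of Lemma~\ref{lem:interp} to the pairs (internal node, local action) and to the leaves. There are at most $M$ of these, and the points serve as the features of every agent. At an internal node,
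\[
Q^{\bpi}(\s,\ba)=\frac1N\sum_i\gamma V^{\bpi}(\text{child $a_i$ of }\s),
\]
and at a leaf $Q^{\bpi}=V^{\bpi}$. The function $V^{\bpi}$ vanishes off the path to $\s^\dagger$, and it lies in $[0,r^\dagger\gamma^l]$ at the node $l$ levels above $\s^\dagger$. The values to be interpolated therefore have $\ell_1$-norm at most $r^\dagger/(1-\gamma)$. By Lemma~\ref{lem:interp}, \eqref{eq:real} holds with $v=0$ and $q_i\in\mathcal F_{1,\infty}$.

Couple the learner with its run on the tree without rewards. The runs agree unless the latter visits $\s^\dagger$. That run visits at most $n$ leaves, and its output reaches the leaves with probabilities summing to $1$. Averaged over $\s^\dagger$, the expected value of the output is thus at most $J_t(n+1)/\Am^t$.

Let $t$ be the largest depth with $J_t>2\varepsilon$. A gap of at most $\varepsilon$ forces $n+1>\Am^t/2$. We have $t=\mathcal O(\ln(1/\varepsilon))$, which bounds $d$. Finally, $J_{t+1}\le2\varepsilon$ gives $\gamma^t=\mathcal O(\varepsilon\sqrt{\ln(1/\varepsilon)})$, and $\Am^t=(\gamma^t)^{-\ln\Am/\ln(1/\gamma)}$.

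(ii) We use Assouad's method. Let $h=8\varepsilon/\gamma\le1/2$, and let $M$ be the largest integer with $24h\sqrt{M\ln(M+1)}\le1$. Then $M$ is of order $\varepsilon^{-2}/\ln(1/\varepsilon)$. There are $M$ equally likely initial states with zero reward, and two absorbing states with rewards $+1$ and $-1$. For unknown signs $\varsigma_{i,\s}$, an initial state $\s$ leads to the positive absorbing state with probability
\[
\frac12+\frac h{2N}\sum_i\varsigma_{i,\s}\ind\{a_i=1\}\in\Big[\frac14,\frac34\Big],
\]
and otherwise to the negative one. Hence $\nu_{\bpi}\le3\nu_{\un}$ for every $\bpi$. At an initial state,
\[
Q^{\bpi}(\s,\ba)=\frac{\gamma h}N\sum_i\varsigma_{i,\s}\ind\{a_i=1\}.
\]
Take $M+1$ points from Lemma~\ref{lem:interp}. Use one as $\phi_i(\s,1)$ for each initial state, and use the last for all remaining features. Interpolate $\gamma h\varsigma_{i,\s}$ at the former and $0$ at the latter, and let $v$ carry the values of the absorbing states. Since $\|y\|_2\le h\sqrt M$, we get $q_i\in\mathcal H_1$.

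Flipping one sign changes a transition probability by at most $h/N$, and only at a state that starts an episode with probability $1/M$. For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. By the chain rule, the divergence between the two laws of the data is at most $16nh^2/(3MN^2)$. If $n\le3MN^2/(32h^2)$, Pinsker's inequality bounds their total variation distance by $1/2$.

Under uniformly random signs, for each pair $(i,\s)$ the output then makes the wrong choice between $a_i=1$ and $a_i\ne1$ with probability at least $1/4$. Each wrong choice costs $\gamma h/(NM)$. The average gap is at least $\gamma h/4=2\varepsilon$, which proves the claim.
\end{IEEEproof}

By Corollary~\ref{cor} and Theorem~\ref{thm:lower}, the minimax sample exponent under realizability alone is exactly $\max\{4,\ln\Am/\ln(1/\gamma)\}$. Under a bound $C(\bpi^*)\le C_0$ with $C_0\ge3$, it is exactly $4$. Coverage therefore improves the exponent if and only if $\Am\gamma^4>1$. When $\Am\gamma^4\le1$, the factor $N^2$ is optimal as well.

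\section{Conclusions}\label{sec:end}
Representable $Q$-functions are enough for a distributed neural algorithm to reach a globally optimal policy at a dimension-free rate, and we have determined the exponent of that rate. The exponent is large when $\gamma$ is near $1$, which is unavoidable without further hypotheses. The optimal power of $N$ remains open when $\Am\gamma^4>1$, with or without coverage. Our lower bounds also leave room for better exponents at a fixed input dimension. The networks are trained in the lazy regime, and we have neither optimized the constants nor tested the method numerically.

\appendices
\section{Proof of Lemma~\ref{lem:pi}}\label{app:pi}
Write $V_k=V^{\bpi_k}$ and $V_k^+=\max_{\ba}Q^{\bpi_k}(\cdot,\ba)\ge V_k$. The Bellman equation of $\bpi_{k+1}$ and the entrywise bound $R_{k+1}\ge I$ give
\[
V_{k+1}-V_k=R_{k+1}(V_k^+-V_k-E_k)\ge V_k^+-V_k-R_{k+1}E_k.
\]
Since $V_k^+$ dominates the $\bpi$-average of $Q^{\bpi_k}$, we have $V^{\bpi}-V_k^+\le\gamma P_{\bpi}(V^{\bpi}-V_k)$. Hence
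\[
V^{\bpi}-V_{k+1}\le\gamma P_{\bpi}(V^{\bpi}-V_k)+R_{k+1}E_k.
\]
Iterate this inequality, use $V^{\bpi}-V_0\le2$, and apply $\zeta$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:sgd}}\label{app:sgd}
(i) Fix $n$. Define $v_n=z$ and, going backwards, $v_l=(I-\eta z_lz_l^\top)v_{l+1}$. Unrolling the recursion gives $z^\top U_n(y)=\sum_{l<n}c_ly_l$ with $c_l=\eta z_l^\top v_{l+1}$. Moreover,
\[
\|v_l\|_2^2\le\|v_{l+1}\|_2^2-(2\eta-\eta^2)(z_l^\top v_{l+1})^2\le\|v_{l+1}\|_2^2-c_l^2/\eta.
\]
Telescoping yields $\sum_lc_l^2\le\eta$. Averaging the coefficient vectors over $n$ preserves this bound.

(ii) Put $p_n=z_n^\top U_n-y_n$ and $p_n^*=z_n^\top U^*-y_n$. Then
\[
\|U_{n+1}-U^*\|_2^2-\|U_n-U^*\|_2^2\le-2\eta p_n(p_n-p_n^*)+\eta^2p_n^2\le-\frac\eta2p_n^2+\eta(p_n^*)^2.
\]
Sum over $n$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:reach}}\label{app:reach}
Assume that $\mathcal S_+$ is nonempty. Let $\tau_0,\tau_1,\dots$ be the successive times $t\ge0$ at which $\s_t\in\mathcal S_+$. A visit that does not occur has time $\infty$, and $\gamma^\infty=0$. Let $\mathcal V$ be the linear span of the differences $V^{\bpi'}-V^{\bpi''}$ over pairs of joint policies.

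\emph{Step 1: members of $\mathcal V$ are determined on $\mathcal S_+$.} We have
\begin{equation}\label{eq:diff}
\gamma\mathcal P(V^{\bpi'}-V^{\bpi''})=Q^{\bpi'}-Q^{\bpi''}.
\end{equation}
Outside $\mathcal S_+$, every $Q$-function equals its value function. Thus each $\chi\in\mathcal V$ satisfies $\chi(\s)=\gamma(\mathcal P\chi)(\s,\ba)$ for all $\s\notin\mathcal S_+$ and all $\ba$. Under any strategy, $\gamma^{t\wedge\tau_0}\chi(\s_{t\wedge\tau_0})$ is then a bounded martingale, so
\begin{equation}\label{eq:harm}
\chi(\s)=\E[\gamma^{\tau_0}\chi(\s_{\tau_0})\mid\s_0=\s].
\end{equation}
In particular, the restriction map $\mathcal V\to\mathbb R^{\mathcal S_+}$ is injective.

\emph{Step 2: the restriction map is onto.} For each $\s\in\mathcal S_+$, some difference $Q^{\bpi'}(\s,\ba)-Q^{\bpi'}(\s,\ba')$ is not identically zero as a function of the joint policy $\bpi'$. This difference is a polynomial in the local action probabilities divided by $\det(I-\gamma P_{\bpi'})\ne0$. These probabilities range over a convex set. Finitely many polynomials, none identically zero on a convex set, are simultaneously nonzero at some point of it. Hence there is one joint policy $\bpi^\circ$ for which $Q^{\bpi^\circ}(\s,\cdot)$ is nonconstant at every $\s\in\mathcal S_+$.

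Fix $\s\in\mathcal S_+$ and choose $\ba$ with $Q^{\bpi^\circ}(\s,\ba)\ne V^{\bpi^\circ}(\s)$. Let $\bpi'$ play $\ba$ at $\s$ and agree with $\bpi^\circ$ elsewhere. Then $V^{\bpi'}\ne V^{\bpi^\circ}$, since equality would imply
\[
V^{\bpi^\circ}(\s)=Q^{\bpi'}(\s,\ba)=Q^{\bpi^\circ}(\s,\ba).
\]
Away from $\s$, the two value functions obey the same Bellman equation. So $(I-\gamma P_{\bpi^\circ})(V^{\bpi'}-V^{\bpi^\circ})$ is a nonzero multiple of the indicator of $\s$. As $\s$ varies, we obtain $|\mathcal S_+|$ linearly independent members of $\mathcal V$. The restriction map is therefore bijective.

\emph{Step 3: comparison with random play.} For $\s'\in\mathcal S_+$, let $\chi_{\s'}\in\mathcal V$ restrict to the indicator of $\s'$. Put $\mathsf M(\s'|\s,\ba)=\gamma(\mathcal P\chi_{\s'})(\s,\ba)$. By~\eqref{eq:harm}, this is the discounted probability that the next visit to $\mathcal S_+$ after $(\s,\ba)$ is at $\s'$, whatever strategy is used in between. It is nonnegative. In an additive problem it is additive in $\ba$, by~\eqref{eq:diff}.

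A nonnegative additive function can be written as $c+\sum_if_i(a_i)$ with $c\ge0$ and $f_i\ge0$, by subtracting the minimum from each summand. Each $f_i$ is at most $\Am$ times its mean. Without additivity, a nonnegative function is still at most $|\mathcal A|$ times its mean. In both cases,
\[
\mathsf M(\s'|\s,\ba)\le\bar A\,\overline{\mathsf M}(\s'|\s),\qquad\overline{\mathsf M}(\s'|\s)=\frac1{|\mathcal A|}\sum_{\ba}\mathsf M(\s'|\s,\ba).
\]
Let $\mathsf m_n^{\bpi}(\s')=\E_{\bpi}[\gamma^{\tau_n}\ind\{\s_{\tau_n}=\s'\}]$, with $\s_0\sim\zeta$. By~\eqref{eq:harm}, $\mathsf m_0^{\bpi}(\s')=\zeta(\chi_{\s'})$ does not depend on the strategy. Conditioning on the history up to the action at time $\tau_n$ gives
\[
\mathsf m_{n+1}^{\bpi}\le\bar A\,\mathsf m_n^{\bpi}\overline{\mathsf M},\qquad\mathsf m_{n+1}^{\un}=\mathsf m_n^{\un}\overline{\mathsf M}.
\]
By induction, $\mathsf m_n^{\bpi}\le\bar A^n\mathsf m_n^{\un}$.

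\emph{Step 4: summation.} Put $u=H\rho(G)+1/T$. Since $\tau_n\ge n$, we always have $\mathsf m_n^{\bpi}(G)\le\gamma^n$. Random play visits $G$ before time $H$ with probability at most $H\rho(G)$. For $n<H/2$ it follows that
\[
\mathsf m_n^{\un}(G)\le\gamma^nH\rho(G)+\gamma^H\le\gamma^nu.
\]
For these $n$, the definition of $\kappa$ gives
\[
\mathsf m_n^{\bpi}(G)\le\gamma^n\min\{1,\bar A^nu\}\le(\gamma\bar A^{1/\kappa})^nu^{1/\kappa}\le u^{1/\kappa}.
\]
Since $G\subseteq\mathcal S_+$, $\gamma^{H/2}\le1/T\le u^{1/\kappa}$, and $H\ge3$, we conclude that
\[
\nu_{\bpi}(G)=(1-\gamma)\sum_{n\ge0}\mathsf m_n^{\bpi}(G)\le\lceil H/2\rceil u^{1/\kappa}+\gamma^{H/2}\le Hu^{1/\kappa}.
\]
This is the asserted bound.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}
Draw the $x_l$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, some pair has $|x_l^\top x_{l'}|>1/2$ with probability at most $M^2e^{-d/8}<1$. Fix an outcome with no such pair.

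Let $\omega=4\sqrt{\ln M}>2$, and let $q_l$ be the function~\eqref{eq:class} with $\iota_l(w)=x_l\sin(\omega w^\top x_l)$. For a standard normal $X$, put $S(u)=\E[\ind\{X>0\}\sin(uX)]$, so that $|S|\le1/2$. If $x$ is a unit vector and $t=x^\top x_l$, conditioning on $w^\top x$ gives
\[
q_l(x)=t\,e^{-\omega^2(1-t^2)/2}S(\omega t).
\]
Integration by parts shows that $S'(u)=(2\pi)^{-1/2}-uS(u)$. Since $S(0)=0$,
\[
S(\omega)=\frac1{\sqrt{2\pi}}\int_0^\omega e^{(u^2-\omega^2)/2}du\ge\frac1{\sqrt{2\pi}}\int_0^\omega e^{-\omega(\omega-u)}du\ge\frac1{3\omega}.
\]
The symmetric matrix $\Phi=[q_l(x_{l'})]$ thus has diagonal entries at least $1/(3\omega)$. The absolute values of the other entries in a row sum to at most $Me^{-3\omega^2/8}/4=M^{-5}/4\le1/(6\omega)$. Hence $\Phi^{-1}$ has operator norm at most $6\omega$ on both $\ell_1$ and $\ell_2$.

Set $c=\Phi^{-1}y$ and $\iota=\sum_lc_l\iota_l$. The corresponding function interpolates $y$, and
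\[
\|\iota(w)\|_\infty\le\|c\|_1/\sqrt d\le B_1/\sqrt d.
\]
Finally, with $t=x_l^\top x_{l'}$,
\[
\E[\iota_l(w)^\top\iota_{l'}(w)]=\frac t2\big(e^{-\omega^2(1-t)}-e^{-\omega^2(1+t)}\big).
\]
In absolute value this is at most $1/2$ for $l=l'$ and at most $M^{-8}$ otherwise. Therefore $\E\|\iota(w)\|_2^2\le\|c\|_2^2\le B_2^2$.\hfill$\blacksquare$

\end{document}
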